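# The Exchange Rate of Synthesized Data: Imperfect Verification Restores Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Models retrained on their own outputs can collapse, and a common remedy is to let a verifier discard bad outputs. We ask whether this restores the scaling law of real data. We prove that it does, for arbitrary model classes, when each generation is trained by posterior sampling. Suppose the verifier keeps correct answers with probability $\phi$ and wrong ones with probability $\psi<\phi$. Then collapse is prevented at every generation, and at equilibrium $n$ verified examples are worth $(1-\psi/\phi)n$ real ones. For deterministic models with finitely many answers and a power-law learning curve, this exchange rate is exact up to logarithms, measured against the Bayes-optimal learner on real data. We also bound the time needed. For $d$-parameter greedy decoders whose accuracy has no plateaus, the loop reaches error $\tilde O(d/n)$ in $\tilde O(d)$ generations from any generator of positive accuracy. This holds although no generation is shown a label that its predecessor disagrees with. Parities show that some condition is needed for such speed.

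## 1 Introduction

A growing share of training data is written by earlier models. Repeated training on such data can cause *model collapse* (Shumailov et al., 2024), which shows up as a broken scaling law (Dohmatob et al., 2024).

Feng et al. (2024) proposed verification as the remedy. They describe a verifier by the probabilities $\phi$ and $\psi$ with which it keeps correct and wrong labels, and define the proxy $p_\star=1/(1+\psi/\phi)$. For two concentrated clusters, one round of training and infinitely many samples, they show that the student is optimal when the generator's error $p$ is below $p_\star$, and always wrong when it is above.

Their thesis is much broader than this theorem: an imperfect verifier should let synthesized data scale like real data. Their experiments also pose a puzzle. The generators decode greedily, so every retained example is one that the generator already fits perfectly. Yet a student with the same architecture does better.

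We address both points by studying their pipeline over many generations. The current model answers fresh prompts, the verifier deletes some of the pairs, and a new model is trained from scratch on $n$ survivors. The learner sees neither the rejected pairs nor the verifier. We take it to draw from the Bayesian posterior, which for greedy models means choosing a random model that fits the survivors. The results are governed by the single number

$$s:=1-\psi/\phi=2-1/p_\star .$$

Our contributions are as follows.

- **No collapse, for every model class.** A generator trained on $m$ real examples passes its error guarantee to all later generations once $n\ge m/s$. At equilibrium, the error is bounded by the real-data learning curve averaged up to $sn$ examples (Theorem 4.3). The theorem also covers verifiers with input-dependent errors.
- **The exchange rate.** If the optimal learner has error $\tilde\Theta(m^{-c})$ on $m$ real examples, with $0<c<1$, then the equilibrium error is $\tilde\Theta((sn)^{-c})$ (Theorem 4.4).
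- **Fast convergence without coverage.** Under a geometric condition, polynomially many generations suffice, even for greedy decoding over exponentially many answers (Theorem 5.2). We verify the condition for autoregressive decoders with isotropic features and for Gaussian mixtures.
- **Limits.** One generation can only halve the error in the worst case, oversized datasets stall the loop, and parities take exponential time (Proposition 5.5).

## 2 Related Work

**Model Collapse and Verification.** El Firdoussi et al. (2025) extend the one-round analysis of Feng et al. using random matrix theory. Yi et al. (2025) and Sheen and Zhou (2026) analyze repeated verification with finite samples, for linear regression with noisy generation. Ferbach et al. (2024) show that curation optimizes a reward at the level of population distributions. Amin et al. (2025) obtain convergence on the training prompts, using a filter without false positives and an external weak labeler. To our knowledge, no earlier result compares the verified loop with the real-data learning curve for a general model class.

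**Learning from Outcome Rewards.** Guarantees for rejection sampling usually assume *coverage*: the base model produces a correct answer with noticeable probability on each prompt to be learned (e.g. Rajaraman et al., 2026). Mousavi-Hosseini and Erdogdu (2026) show that going beyond coverage can require exponentially many queries for linear autoregressive models. A greedy generator has no coverage wherever it errs. Section 5 gives distributions for which this is not an obstacle.

**Iterated Learning and Bayesian Learning Curves.** Griffiths and Kalish (2007) observed that a chain of posterior samplers is a Gibbs sampler that converges to the prior. Ren et al. (2024) apply iterated learning to language models. Replicating latent variables to sample from a power of an objective is a known Monte Carlo device (Doucet et al., 2002; Müller et al., 2004; see Hoffman et al., 2007, for policy search). Proposition 4.2 observes that the pruning pipeline implements this device. For an oracle verifier, its equilibrium is the annealed distribution of statistical mechanics (Seung et al., 1992). Our comparison with real data builds on Haussler et al. (1994), Haussler and Opper (1997) and Zhang (2006). The time bound adapts the overlap method of Lovász and Simonovits (1993) and the hitting-time approach of Zhang et al. (2017).

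## 3 Warmup

Take two deterministic models with equal prior weight. One is always right, and the other errs on a fraction $p\in(0,1)$ of prompts. If any survivor lies where they disagree, the student copies the generator. Otherwise it picks a model by a coin flip.

When the right model generates, the coin is flipped with probability $(1-p)^n$. When the wrong model generates, the verifier thins out the disagreement region, and this probability rises to $\big((1-p)/(1-sp)\big)^n$. The long-run odds of holding the wrong model are therefore

$$(1-sp)^n .$$

For small $p$, this matches in exponent the probability $(1-p)^{sn}$ that $sn$ real examples fail to refute the wrong model. The verifier never supplies a correct label. It helps because **a wrong model is harder to copy than a right one**.

## 4 Theoretical Insights

### 4.1 Setting

**Data Distribution.** Prompts $x$ have law $D$. Answers lie in a countable set, and $C(x)$ is the set of correct answers to $x$. A model class is any family of conditional distributions $g_w(y\mid x)$, with a prior $\Pi$ on $w$. All spaces are standard Borel and all maps are measurable. Define

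$$\mathrm{acc}(w)=\mathbb E_x\sum_{y\in C(x)}g_w(y\mid x),\qquad \mathrm{err}(w)=1-\mathrm{acc}(w).$$

The class is *greedy* if each $g_w(\cdot\mid x)$ is a point mass at an answer $f_w(x)$. For a measure $\rho$ we write $\rho(u)=\int u\,d\rho$.

**Synthesized Data.** The current model $w_t$ gives one answer to each of a stream of fresh prompts. The verifier keeps each pair $(x,y)$ independently with probability $r(x,y)$, until $n$ pairs have survived. The acceptance rate and the law of a survivor are

$$J(w)=\mathbb E_x\sum_y g_w(y\mid x)\,r(x,y),\qquad Q_w(dx,y)=\frac{D(dx)\,g_w(y\mid x)\,r(x,y)}{J(w)} .$$

We assume $\Pi(J)>0$.

**Downstream Model.** For a dataset $S$, let $g_w(S)=\prod_i g_w(y_i\mid x_i)$ and $M(S)=\int g_w(S)\,\Pi(dw)$. One generation is

$$S\sim Q_{w_t}^{\otimes n},\qquad w_{t+1}\sim \Pi(dw\mid S):=\frac{g_w(S)\,\Pi(dw)}{M(S)}. \tag{1}$$

For logistic models with a Gaussian prior, the mode of this posterior is the ridge estimator used by Feng et al. For greedy classes, (1) is empirical risk minimization with ties broken at random according to $\Pi$. If $J(w_t)=0$ or $M(S)=0$, we say that the loop *fails* and count its error as $1$ from then on.

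**Real Data.** Real answers come from any source $g_{\rm real}(\cdot\mid x)$ supported on $C(x)$. The source need not belong to the class. Let $\hat g_j$ be the posterior predictive distribution after $j$ real examples, and set

$$L_j=\mathbb E\,\mathrm{KL}\big(g_{\rm real}(\cdot\mid x)\,\|\,\hat g_j(\cdot\mid x)\big),\qquad \mathcal L(m)=\sum_{j=0}^{m-1}L_j .$$

Thus $L_j$ is the excess test cross-entropy, the quantity for which scaling laws are usually stated.

### 4.2 Pruning Strategy

**Condition 4.1 (Informative verifier).** There are $\phi>0$, $0<s\le b\le 1$ and $\beta\ge0$ such that $h:=J/\phi$ satisfies, for every $w$,

$$1-b\,\mathrm{err}(w)\;\le\; h(w)\;\le\; 1-s\,(\mathrm{err}(w)-\beta).$$

Here are two examples.

**Symmetric Pruning.** Correct answers are kept with probability $\phi$ and wrong ones with probability $\psi$. Then $h=1-s\,\mathrm{err}$ with $s=1-\psi/\phi$. If $\psi<\phi$, the condition holds with $b=s$ and $\beta=0$.

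**Input-Dependent Pruning.** Correct answers are kept with probability $\phi$. Wrong answers are kept with arbitrary probabilities $r(x,y)\le\psi<\phi$, except on a set of prompts of mass $\beta$, where only $r\le\phi$ is required. The condition holds with $s=1-\psi/\phi$ and $b=1$.

### 4.3 Performance of Models Trained with Repeated Pruning

Call the class *overlapping* if $\mathbb E_x\sum_y g_w(y\mid x)g_v(y\mid x)r(x,y)>0$ for $\Pi\otimes\Pi$-almost every pair with $J(w)J(v)>0$. Every softmax class is overlapping. So are linear classifiers on Gaussian data in dimension at least three, under the uniform prior.

**Proposition 4.2 (Equilibrium).** *For every class and verifier, the law*

$$\nu_n(dw)\;\propto\; J(w)^n\,\Pi(dw)$$

*is invariant under (1). If the class is overlapping, the law of $w_t$ converges to $\nu_n$ in total variation. This holds for any initial generator, in the class or not, whose first generation almost surely does not fail.*

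The next two theorems are our main results.

**Theorem 4.3 (No collapse, and transfer of scaling laws).** *Consider any model class, prior and source of real data, and a verifier satisfying Condition 4.1.*

*(i) If $w_0$ is drawn from the posterior given $m\ge1$ real examples, then for every $t\ge0$,*

$$\mathbb E\,\mathrm{err}(w_t)\le\beta+\frac bs\cdot\frac{\mathcal L(m)}{\min(m,bn)} .$$

*(ii) At equilibrium,*

$$\nu_n(\mathrm{err})\le\beta+\frac{\mathcal L(\lceil bn\rceil)}{sn}.$$

Suppose real data obey $L_j\le A(j+1)^{-c}$ with $0<c<1$, so that $\mathcal L(m)\le Am^{1-c}/(1-c)$. For symmetric pruning with $n\ge m/s$, part (i) keeps the expected error below $Am^{-c}/(1-c)$ forever. Part (ii) gives $O((sn)^{-c})$, with no floor inherited from the generator.

Theorem 4.3 bounds an error rate by a cross-entropy. The next theorem compares error with error, in both directions.

Fix a greedy class with $K<\infty$ answers. Draw the truth $w_\star$ from $\Pi$ and let $C(x)=\{f_{w_\star}(x)\}$. Let $\varepsilon_{\rm real}(m)$ be the smallest expected test error of *any* algorithm that knows $\Pi$ and $D$ and receives $m$ real examples. Let $\varepsilon_{\rm syn}(n)=\mathbb E_{w_\star}\nu_n(\mathrm{err})$.

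**Theorem 4.4 (Exchange rate).** *Suppose $\varepsilon_{\rm real}(m)=\tilde\Theta(m^{-c})$ with $0<c<1$. For symmetric pruning with $\psi<\phi$,*

$$\varepsilon_{\rm syn}(n)=\tilde\Theta\big((sn)^{-c}\big)\qquad\text{as } sn\to\infty .$$

*The conclusion hides only powers of $\log(sn)$ and constants that do not depend on $s$ or $n$.*

The proofs are in Appendices A and B. They rest on a free energy that cannot increase along the loop, bounds the error from above, and is itself controlled by the real-data learning curve.

### 4.4 Some Consequences

**No Pruning.** If $\psi=\phi$, then $\nu_n=\Pi$ for every $n$. An overlapping class eventually loses everything the generator knew, so verification is necessary in this loop.

**Noisy Pruning.** As $n\to\infty$, the law $\nu_n$ concentrates where $J$ is near its essential supremum. These are the best models if $p_\star>1/2$ and the worst if $p_\star<1/2$. The long-run phase transition is therefore at $p_\star=1/2$, whatever the generator's error. A verifier that accepts all correct answers and 90% of wrong ones has $s=0.1$ and preserves the exponent.

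**Oracle Pruning.** Here $s=1$. Since $\nu_n$ does not depend on $g_{\rm real}$, part (ii) holds for all sources of correct answers at once. When prompts have several correct answers, the loop competes with the annotator who is easiest to learn from.

**Supervised Pruning.** If the verifier keeps exactly the labels that agree with a fixed classifier, then $J$ is the rate of agreement with that classifier. The loop learns the classifier, errors included. This is a general counterpart of the convergence to the verifier's "knowledge center" found by Yi et al. (2025).

**Heavy Tails.** In the model of Hutter (2021), prompt $i$ has mass proportional to $i^{-\zeta}$ with $\zeta>1$, and a model is a lookup table. With independent uniform entries, $\varepsilon_{\rm real}(m)=\Theta(m^{-c})$ for $c=1-1/\zeta$. Dohmatob et al. (2024) used this model to show that synthesized data breaks scaling. By Theorem 4.4, every symmetric verifier with $\psi<\phi$ restores the exponent at equilibrium.

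## 5 How Many Generations Are Needed?

### 5.1 Setting

Consider a greedy class indexed by the unit sphere of $\mathbb R^d$, $d\ge2$, with uniform prior. Pruning is symmetric with $0<s\le1$. Write $\angle(w,v)$ for angular distance.

**Condition 5.1.** There are a model $w_\star$ with zero error and constants $\Lambda\ge1$ and $0<\kappa\le\Lambda$ such that:

- (a) $\mathbb P_x(f_w(x)\ne f_v(x))\le\Lambda\,\angle(w,v)$ for all $w,v$;
- (b) $\mathrm{acc}(v)\ge(1+\kappa\,\angle(w,v))\,\mathrm{acc}(w)$ whenever $v$ lies on a shortest arc from $w$ to $w_\star$.

**Theorem 5.2 (Finite-time convergence).** *Assume Condition 5.1. Let $w_0$ be any model with $\mathrm{err}(w_0)\le p<1$, and let $\delta\in(0,1)$. Put*

$$\alpha=1-p,\qquad \gamma=\frac{s\kappa\alpha}{16\Lambda},\qquad \ell=\log\frac{32n\Lambda}{\alpha\delta},$$

$$\varepsilon_n=\frac{d}{sn}\Big(\frac{16\Lambda}{\kappa\alpha}+\ell\Big),\qquad T=1+\Big\lceil \frac{50}{\gamma^{2}}\Big(d\ell+sn\log\frac1\alpha\Big)\Big\rceil .$$

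*If $\varepsilon_n\le\alpha/5$, then $\mathbb P(\mathrm{err}(w_t)\le\varepsilon_n)\ge1-\delta$ for every $t\ge T$.*

Letting the datasets grow removes the linear dependence of $T$ on $n$.

**Corollary 5.3.** *For every $\varepsilon\le1/5$, there is a deterministic schedule of dataset sizes that reaches error $\varepsilon$ with probability at least $1-\delta$, using*

$$\tilde O\Big(\frac{(\Lambda/\kappa)^3\,d}{s^2\alpha^4}\Big)\ \text{generations, each of size}\ \ \tilde O\Big(\frac{\Lambda}{\kappa}\cdot\frac ds\Big(\frac1\varepsilon+\frac1{\alpha^2}\Big)\Big).$$

*Here $\tilde O$ hides powers of logarithms of all parameters.*

We now give classes that satisfy Condition 5.1. A *linear-head decoder* writes $k$ tokens from a vocabulary of size $V\ge2$ by the rule

$$y_j=\arg\max_a\ \langle w,\Phi(x,y_1\cdots y_{j-1}a)\rangle ,$$

with a fixed feature map $\Phi$ and ties broken in a fixed order. The correct answer is the string written by $w_\star$.

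**Proposition 5.4.** *Condition 5.1 holds in the following cases.*

*(i) The class is a linear-head decoder, the joint law of its features is unchanged when one orthogonal map is applied to all of them, and the first-token features are almost surely not all equal. Then $\kappa=1/\pi$ and $\Lambda=\max(1,\bar N/2\pi)$, where $\bar N$ is the expected number of distinct answers as $w$ travels around a great circle. The features may be arbitrarily dependent.*

*(ii) The features are independent standard Gaussian vectors. Then $\kappa=k/\pi$ and $\Lambda=O(k\sqrt{\log V})$.*

*(iii) The class is $f_w(x)=\mathbf 1[\langle w,x\rangle>0]$, prompts follow $\frac12N(\mu,\sigma^2I)+\frac12N(-\mu,\sigma^2I)$ with $\mu\neq0$, and the correct answer is the Bayes label. Then $\kappa=e^{-\tau^2/2}/\pi$ and $\Lambda=1+\tau$, where $\tau=\|\mu\|/\sigma$.*

The last proposition shows what cannot be improved. Let $\Delta_n=C d\log n/n$, where $n\ge2$ and $C$ is a suitable absolute constant.

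**Proposition 5.5 (Limits).**

*(i) Let $\psi=0$, and let two deterministic models disagree on a fraction $p<1$ of prompts. Make one the generator and the other the truth. For one of the two assignments, any learner that sees only the survivors has expected error at least $p/2$, whatever $n$ is.*

*(ii) Consider linear classifiers with standard Gaussian prompts and $\mathrm{err}(w_0)<1$. If $\psi=0$, then $\mathbb E\,\mathrm{err}(w_{t+1})\le\frac12\mathbb E\,\mathrm{err}(w_t)+\Delta_n$. If $\psi>0$, then $\mathbb E\,\mathrm{err}(w_t)\ge\mathrm{err}(w_0)-t(\phi/\psi)\Delta_n$.*

*(iii) Consider parities on $\{0,1\}^d$, with uniform prompts and uniform prior. From any wrong parity, and for any schedule of dataset sizes, the error stays at $1/2$ for $t$ generations with probability at least $1-t\,p_\star^{\,d}$.*

### 5.2 Lessons Learned

**Deletion Alone Teaches New Answers.** In Proposition 5.4(ii) there are $V^k$ possible answers, and the verifier judges only complete ones. For a given initial accuracy, the length $k$ enters Corollary 5.3 only through logarithms. The loop solves prompts on which the generator had probability zero of being right.

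**Iteration Removes the Breakdown Point.** For an isotropic Gaussian mixture with fixed signal-to-noise ratio, every generator with $p<1$ is driven toward the Bayes classifier by every symmetric verifier with $p_\star>1/2$. This includes generators with $p>p_\star$.

**More Data per Generation Can Hurt.** With false positives and a fixed number of generations, Proposition 5.5(ii) shows that all improvement vanishes as $n\to\infty$. Small datasets let the model move, and large ones make it precise. This is why Corollary 5.3 increases $n$ gradually.

## 6 Discussion and Limitations

For posterior sampling, the proxy of Feng et al. has a meaning that does not depend on the architecture: $2-1/p_\star$ is the rate at which verified examples convert into real ones.

The choice of learner matters, and no equally general theorem holds for the posterior mode. In the warmup, give the wrong model the larger prior weight and let the student choose the mode. Even with an oracle verifier, the loop eventually moves to the wrong model and never returns. We do not claim that gradient descent samples the posterior.

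Theorems 4.3(ii) and 4.4 describe an equilibrium, which can take exponentially long to reach. Theorem 4.3(i) and Section 5 are the finite-time statements. Corollary 5.3 uses $\tilde O(d^2/\varepsilon)$ examples in total. Proposition 5.5(ii) reduces this to $\tilde O(d/\varepsilon)$ for linear classifiers without false positives, and we do not know whether this is possible in general. Finally, we measure correctness rather than diversity, we do not treat selection by ranking, and we report no experiments.

## A Proof of Proposition 4.2

### A.1 Preliminary Computations

Let $R$ be the $n$-fold product of the measure $r(x,y)D(dx)$, with counting measure in $y$. Then $\int g_w(S)R(dS)=J(w)^n$, so

$$\Gamma(dw,dS)=\frac{\Pi(dw)\,g_w(S)\,R(dS)}{\Pi(J^n)}$$

is a probability measure. Under $\Gamma$, the law of $w$ is $\nu_n$, and the law of $S$ given $w$ is $Q_w^{\otimes n}$. The verifier enters only through $R$, which does not involve $w$. Hence the law of $w$ given $S$ is the ordinary posterior $\Pi(\cdot\mid S)$.

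Thus (1) is the two-step Gibbs sampler for $\Gamma$, and $\nu_n$ is invariant. Both $J(w)$ and $M(S)$ are positive $\Gamma$-almost surely. A loop whose initial law is absolutely continuous with respect to $\nu_n$ therefore never fails.

Let $P$ be the transition operator on $L^2(\nu_n)$, and put $\bar u(S)=\mathbb E_\Gamma[u(w)\mid S]$. Then $\langle v,Pu\rangle=\mathbb E_\Gamma[\bar u\bar v]$. As for any two-step Gibbs sampler (Liu et al., 1994), it follows that $P$ is self-adjoint, that $0\le P\le I$, and that

$$\mathcal E(u):=\langle u,(I-P)u\rangle=\mathbb E_\Gamma\big(u(w)-\bar u(S)\big)^2. \tag{2}$$

### A.2 Convergence

At equilibrium, two consecutive models $(w,v)$ have a density with respect to $\Pi\otimes\Pi$ proportional to

$$\int_{\{M>0\}} \frac{g_w(S)g_v(S)}{M(S)}\,R(dS).$$

By Fubini's theorem, $\int_{\{M=0\}}g_w\,dR=0$ for $\Pi$-almost every $w$. For an overlapping class, the density is therefore positive $\nu_n\otimes\nu_n$-almost everywhere.

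If $Pu=u$, then $\mathbb E(u(w)-u(v))^2=2\mathcal E(u)=0$, so $u$ is constant. The spectrum of $P$ lies in $[0,1]$, so the spectral theorem gives $P^tu\to\nu_n(u)$ in $L^2$. The same holds in $L^1$, because $P$ contracts $L^1$ and $L^2$ is dense in it.

Finally, if $\nu_n(A)=0$, then $\int_A g_w(S)\Pi(dw)=0$ for $R$-almost every $S$. The first dataset of any generator has a density with respect to $R$. Hence $w_1$ has a density $u$ with respect to $\nu_n$. By reversibility, $w_t$ has density $P^{t-1}u$, which tends to $1$ in $L^1$. ∎

## B Proofs of Theorems 4.3 and 4.4

### B.1 The Free Energy

Put $Z_n=\Pi(h^n)$. For a law $\rho$ on models, define

$$F(\rho)=\mathrm{KL}(\rho\,\|\,\Pi)-n\,\rho(\log h)=\mathrm{KL}(\rho\,\|\,\nu_n)-\log Z_n .$$

The second form shows that $F$ is minimized by $\nu_n$, with value $-\log Z_n$. By invariance and the data-processing inequality, it also shows that $F$ does not increase along the loop.

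Condition 4.1 gives $-\log h\ge1-h\ge s(\mathrm{err}-\beta)$. With Bernoulli's inequality it also gives $h\ge1-b\,\mathrm{err}\ge\mathrm{acc}^b$. Therefore

$$\mathrm{KL}(\rho\|\Pi)+sn\big(\rho(\mathrm{err})-\beta\big)\le F(\rho)\le\mathrm{KL}(\rho\|\Pi)+bn\,\rho(-\log\mathrm{acc}). \tag{3}$$

**Lemma B.1.** *Let $\rho_m$ be the unconditional law of a posterior draw after $m$ real examples. Then*

$$\mathrm{KL}(\rho_m\|\Pi)+m\,\rho_m(-\log\mathrm{acc})\le\mathcal L(m).$$

*Proof.* Consider two laws of $(w,S)$, where $S$ has $m$ examples. Under $\mathbb A$, the dataset is real and $w\sim\Pi(\cdot\mid S)$. Under $\mathbb B$, first $w\sim\Pi$, and then $w$ answers $m$ fresh prompts without pruning.

Both laws have the same conditional distribution of $w$ given $S$. So $\mathrm{KL}(\mathbb A\|\mathbb B)$ equals the divergence between the two laws of $S$, which is $\mathcal L(m)$ by the chain rule over examples. Conditioning on $w$ instead gives

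$$\mathcal L(m)=\mathrm{KL}(\rho_m\|\Pi)+\mathbb E_{w\sim\rho_m}\mathrm{KL}\big(\mathbb A(\cdot\mid w)\,\|\,\mathbb B(\cdot\mid w)\big).$$

The event that all $m$ answers are correct has probability $1$ under $\mathbb A(\cdot\mid w)$ and $\mathrm{acc}(w)^m$ under $\mathbb B(\cdot\mid w)$. The last divergence is therefore at least $-m\log\mathrm{acc}(w)$. ∎

### B.2 Proof of Theorem 4.3

We may assume that the value of $\mathcal L$ in the bound is finite. By (3) and Lemma B.1,

$$F(\rho_m)\le\max(1,bn/m)\,\mathcal L(m). \tag{4}$$

In particular $\rho_m\ll\nu_n$, so the loop does not fail. The free energy of the law of $w_t$ is at most $F(\rho_m)$, and the left inequality in (3) gives (i).

For (ii), take $m=\lceil bn\rceil$. Then $F(\nu_n)\le F(\rho_m)\le\mathcal L(m)$, and (3) applies again. ∎

### B.3 Proof of Theorem 4.4

Here $b=s$ and $\beta=0$. Expectations include $w_\star\sim\Pi$. Let $q_x(y)=\Pi\{w:f_w(x)=y\}$. By Jensen's inequality,

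$$\mathbb E\,\frac1{\Pi(\mathrm{acc})}\le\mathbb E_x\,\mathbb E_{w_\star}\frac1{q_x(f_{w_\star}(x))}\le K. \tag{5}$$

In particular, $\nu_n$ is defined for almost every $w_\star$. Put $G(n)=\mathbb E[-\log Z_n]$.

**Step 1: the upper bound.** Since $w_\star\sim\Pi$, the number $\mathbb EL_j$ is the conditional entropy of the test label given the test prompt and $j$ real examples. Fano's inequality bounds it by $H_2(\varepsilon_{\rm real}(j))+\varepsilon_{\rm real}(j)\log K$, where $H_2$ is the binary entropy. By (3) and (4),

$$sn\,\varepsilon_{\rm syn}(n)\le G(n)\le\mathbb E\,\mathcal L(\lceil sn\rceil)=\tilde O\big((sn)^{1-c}\big). \tag{6}$$

**Step 2: a lower bound on $G$.** We run randomized weighted majority (Littlestone and Warmuth, 1994) on real data. Let $N_j(w)$ count the mistakes of $w$ on the first $j$ examples, and put $W_j=\Pi(2^{-N_j})$. Predict the next label with a model drawn from $2^{-N_j}\Pi/W_j$.

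If $a_j$ is the probability of a mistake given the first $j+1$ examples, then $W_{j+1}/W_j=1-a_j/2$. Also $\mathbb Ea_j\ge\varepsilon_{\rm real}(j)$. Hence

$$\mathbb E[-\log W_m]\ge\tfrac12\sum_{j<m}\varepsilon_{\rm real}(j).$$

The Gibbs variational inequality gives $-\log W_m\le\mathrm{KL}(\nu_n\|\Pi)+(\log 2)\,\nu_n(N_m)$. Given $w_\star$, the measure $\nu_n$ does not depend on the examples, and $\mathbb E[N_m(w)\mid w_\star]=m\,\mathrm{err}(w)$. Take $m=\lfloor sn\rfloor$. The left inequality in (3) then yields $\mathbb E[-\log W_m]\le G(n)$. Together with (6),

$$G(n)=\tilde\Theta\big((sn)^{1-c}\big), \tag{7}$$

with constants independent of $s$.

**Step 3: from $G$ to the error.** Let $n'=n\lceil\log^A(sn)\rceil$. Since $c<1$, (7) lets us fix $A$ so that $G(n')\ge2G(n)$ whenever $sn$ is large. Write $z=\nu_n(\mathrm{err})$. By the inequalities of Jensen and Bernoulli,

$$\log\frac{Z_n}{Z_{n'}}=-\log\nu_n\big(h^{n'-n}\big)\le-(n'-n)\log(1-sz)\le sn'\log\frac1{1-z}.$$

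Taking expectations,

$$\mathbb E\log\frac1{1-z}\ge\frac{G(n')}{2sn'}=\tilde\Omega\big((sn)^{-c}\big). \tag{8}$$

The density of $\nu_n$ with respect to $\Pi$ is a decreasing function of the error, so $z\le\Pi(\mathrm{err})$. By (5), $\mathbb E[1/(1-z)]\le K$. For every $u\in(0,1)$,

$$\log\frac1{1-z}\le2z\Big(1+\log\frac1u\Big)+\frac u{1-z}.$$

Indeed, for $z\le1/2$ the left side is at most $2z$. For $z>1/2$, use $\log X\le\log(1/u)+uX$.

Take $u=1/(sn)$. Then (8) gives

$$2\varepsilon_{\rm syn}(n)\big(1+\log(sn)\big)+\frac K{sn}\ge\tilde\Omega\big((sn)^{-c}\big).$$

The term $K/(sn)$ is negligible because $c<1$. ∎

## C Proof of Theorem 5.2

We show that the loop soon leaves any set on which a small change of model raises the equilibrium density. We then show that its error remains small afterwards.

### C.1 An Escape Lemma

This lemma holds for every model class.

**Lemma C.1.** *Let $B$ be a set of models, $U$ a map from $B$ to models, and $0<\gamma\le1$. Suppose that*

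1. *$\mathrm{TV}(Q_w^{\otimes n},Q_{Uw}^{\otimes n})\le1/2$ for all $w\in B$;*
2. *$\int_B u(Uw)\,\nu_n(dw)\le e^{-\gamma}\nu_n(u)$ for all $u\ge0$.*

*Then the loop started from $\nu_n$ satisfies $\mathbb P(w_0,\dots,w_t\in B)\le e^{-\gamma^2t/50}$.*

*Proof.* Let $u\in L^2(\nu_n)$ vanish outside $B$, and put

$$\xi(w)^2=\int\big(u(w)-\bar u(S)\big)^2\,Q_w^{\otimes n}(dS).$$

By (2), $\|\xi\|^2=\mathcal E(u)$. For $w\in B$, the measure $\min(Q_w^{\otimes n},Q_{Uw}^{\otimes n})$ has mass at least $1/2$. The triangle inequality in $L^2$ of this measure gives

$$|u(w)-u(Uw)|\le\sqrt2\,\big(\xi(w)+\xi(Uw)\big).$$

Take $L^2(\nu_n)$ norms over $B$, and apply the second hypothesis to $u^2$ and $\xi^2$:

$$\|u\|\le e^{-\gamma/2}\|u\|+\sqrt2\,(1+e^{-\gamma/2})\sqrt{\mathcal E(u)} .$$

Hence $\mathcal E(u)\ge\frac12\tanh^2(\gamma/4)\|u\|^2\ge\gamma^2\|u\|^2/50$. The operator $\mathbf 1_BP\mathbf 1_B$ is self-adjoint and nonnegative, so its norm is at most $1-\gamma^2/50$. The probability in question equals $\langle\mathbf 1_B,(\mathbf 1_BP\mathbf 1_B)^t\mathbf 1_B\rangle$. ∎

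### C.2 Nearby Models Produce Similar Datasets

Under Condition 5.1, $|h(w)-h(v)|\le\Lambda\angle(w,v)$. Moreover, when $h(w),h(v)>0$,

$$\mathrm{TV}(Q_w^{\otimes n},Q_v^{\otimes n})\le\frac{n\Lambda\,\angle(w,v)}{\max(h(w),h(v))}. \tag{9}$$

To see this, note that the measures $h(w)Q_w$ and $h(v)Q_v$ coincide on prompts where $f_w=f_v$. Their prompt densities with respect to $D$ are at most $1$. So the common part has mass at least $\max(h(w),h(v))-\Lambda\angle(w,v)$. Dividing it by this maximum gives a measure dominated by both $Q_w$ and $Q_v$. This proves (9) for one example, and total variation is subadditive over products.

**Lemma C.2.** *Start the loop $(w_t)$ at a fixed $w$ with $h(w)\ge\alpha/2$. It can be coupled with a second loop $(v_t)$ so that $w_t=v_t$ for all $t\ge1$ with probability at least $1-\delta/5$, and so that the law of every $v_t$ is at most*

$$\frac\delta5\,e^{d\ell}\Big(\frac{h(v)}{h(w)}\Big)^n\,\Pi(dv). \tag{10}$$

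*Proof.* Draw $v_0$ uniformly from the cap of angular radius $r_0=\alpha\delta/(10n\Lambda)$ around $w$. By (9), the first datasets can be made equal with probability at least $1-\delta/5$. On that event, run the two loops identically.

Since $\sin(\lambda\theta)\ge\lambda\sin\theta$ for $\lambda\in[0,1]$ and $\theta\in[0,\pi]$, the cap has prior mass at least $(r_0/\pi)^{d-1}\ge e^{-(d-1)\ell}$. On the cap, $h(v)\ge h(w)(1-\frac1{5n})$, so $h(v)^n\ge h(w)^n/2$. As $2\le\delta e^\ell/5$, the law of $v_0$ is at most (10). The measure (10) is a multiple of $\nu_n$, so the bound persists for all $t$. ∎

### C.3 Moving Toward the Truth

Write $\theta(w)=\angle(w,w_\star)$, and set

$$h_0=1-s+\frac{s\alpha}2,\qquad \eta=\frac{h_0}{2n\Lambda},\qquad \theta_0=\frac d{\gamma n\Lambda},$$

$$B=\{w:\ \mathrm{acc}(w)\ge\alpha/2,\ \ \theta_0\le\theta(w)<\pi\}.$$

Note that $\gamma\le1/16$ and $\theta_0\ge2\eta$. Let $U$ move $w$ by the angle $\eta$ along the shortest arc to $w_\star$. We check the hypotheses of Lemma C.1.

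On $B$ we have $h\ge h_0$, so (9) gives the first hypothesis.

For the second, note that $\mathrm{acc}/h$ is a nondecreasing function of $\mathrm{acc}$, so it is at least $\alpha/(2h_0)$ on $B$. Condition 5.1(b) gives

$$\frac{h(Uw)}{h(w)}\ge1+s\kappa\eta\,\frac{\mathrm{acc}(w)}{h(w)}\ge1+\frac{4\gamma}n .$$

Hence $h(Uw)^n\ge(1+4\gamma)h(w)^n\ge e^{2\gamma}h(w)^n$.

In polar coordinates about $w_\star$, the density of $\nu_n$ is proportional to $h^n\sin^{d-2}\theta$, and $U$ is the translation $\theta\mapsto\theta-\eta$. On $B$,

$$\Big(\frac{\sin(\theta-\eta)}{\sin\theta}\Big)^{d-2}\ge\Big(1-\frac\eta\theta\Big)^{d-2}\ge e^{-2d\eta/\theta_0}\ge e^{-\gamma}.$$

So $U$ raises the density by a factor of at least $e^\gamma$. A change of variables gives the second hypothesis.

### C.4 Proof of Theorem 5.2

**Reaching small error.** We have $h(w_0)\ge1-sp\ge\alpha^s\ge\alpha$, so Lemma C.2 applies at $w_0$. Since $Z_n\le1$, the law of $v_1$ is at most $\frac\delta5e^{d\ell}\alpha^{-sn}\nu_n$. By Lemma C.1 and the choice of $T$,

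$$\mathbb P(v_1,\dots,v_T\in B)\le\frac\delta5\,e^{d\ell}\alpha^{-sn}e^{-\gamma^2(T-1)/50}\le\frac\delta5 .$$

Next we exclude an exit through low accuracy. The assumption $\varepsilon_n\le\alpha/5$ implies $sn\alpha\ge5d\ell$. Since $h_0=1-sp-s\alpha/2$, we have $h_0/h(w_0)\le1-s\alpha/2$. So (10) gives, for each $t$,

$$\mathbb P\big(\mathrm{acc}(v_t)<\alpha/2\big)\le\frac\delta5\,e^{d\ell-sn\alpha/2}\le\frac\delta5\,e^{-3\ell}.$$

The same assumption gives $\gamma^{-1}\le n$ and $d\ell\le n$. Hence

$$T\le2+50n^3\big(1+\log(1/\alpha)\big)\le52n^3/\alpha\le e^{3\ell}.$$

By a union bound, the accuracy falls below $\alpha/2$ at one of the times $1,\dots,T$ with probability at most $\delta/5$.

The antipode of $w_\star$ has probability zero. Including the coupling error, with probability at least $1-3\delta/5$ there is a time $t_0\le T$ at which $\theta(w_{t_0})<\theta_0$. Let $t_0$ be the first such time. By Condition 5.1(a),

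$$\mathrm{err}(w_{t_0})\le\varepsilon':=\Lambda\theta_0=\frac d{\gamma n}.$$

**Keeping small error.** Note that $\varepsilon_n=\varepsilon'+d\ell/(sn)$. Start the loop at any $w$ with $\mathrm{err}(w)\le\varepsilon'$. Then $h(w)\ge4/5$, so Lemma C.2 applies. At any fixed later time, the error exceeds $\varepsilon_n$ with probability at most

$$\frac\delta5+\frac\delta5\,e^{d\ell}\Big(\frac{1-s\varepsilon_n}{1-s\varepsilon'}\Big)^n\le\frac\delta5+\frac\delta5\,e^{d\ell-sn(\varepsilon_n-\varepsilon')}=\frac{2\delta}5 .$$

The Markov property at $t_0$ completes the proof. ∎

### C.5 Proof of Corollary 5.3

Apply Theorem 5.2 in stages, dividing $\delta$ equally among them. Write $\chi=\Lambda/\kappa$.

In the first stage, choose $n=\tilde O(\chi d/(s\alpha^2))$ so that $\varepsilon_n\le\alpha/5$. After $\tilde O(\chi^3d/(s^2\alpha^4))$ generations, the error is at most $1/5$.

If a later stage starts with the error bound $p_j\le1/5$, use the theorem with $p=p_j$. Choose $n=\tilde O(\chi d/(sp_j))$ so that $\varepsilon_n\le p_j/2$, which is below $(1-p_j)/5$. Then

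$$sn\log\frac1{1-p_j}\le2snp_j=\tilde O(\chi d),$$

so this stage halves the error bound in $\tilde O(\chi^3d/s^2)$ generations. There are $O(\log(1/\varepsilon))$ stages. ∎

## D Proofs of Propositions 5.4 and 5.5

### D.1 Proof of Proposition 5.4

**(i)** By invariance, $\mathbb P_x(f_w(x)=f_v(x))$ is a function $a(\theta)$ of $\theta=\angle(w,v)$. In particular, $\mathrm{acc}(w)=a(\angle(w,w_\star))$.

For a fixed prompt, the vectors $w$ that produce a given answer satisfy finitely many homogeneous linear inequalities, so they form a convex cone. Such a cone meets a fixed great circle in a null set, an arc of length at most $\pi$, or the whole circle. The last case forces all first-token features to have the same projection on the plane of the circle. By the hypotheses, this has probability zero.

The circle is thus divided into arcs of lengths $\lambda_i\le\pi$ with sum $2\pi$. Averaging over pairs of points on the circle at distance $\theta\le\pi$ gives

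$$a(\theta)=\frac1{2\pi}\,\mathbb E\sum_i(\lambda_i-\theta)_+ .$$

Therefore $1-a(\theta)=\frac1{2\pi}\mathbb E\sum_i\min(\lambda_i,\theta)\le\bar N\theta/2\pi$, which is Condition 5.1(a).

For $0\le\eta\le\theta$, we have $(\lambda_i-\theta+\eta)_+\ge(1+\eta/\pi)(\lambda_i-\theta)_+$, because $\lambda_i-\theta\le\pi$. So $a(\theta-\eta)\ge(1+\eta/\pi)a(\theta)$, which is Condition 5.1(b).

**(ii)** Let $a_1$ and $\bar N_1$ be the quantities above for a single token. Given agreement on a prefix, the next features are fresh, so $a=a_1^k$. Hence

$$a(\theta-\eta)\ge(1+k\eta/\pi)\,a(\theta),\qquad 1-a(\theta)\le k\bar N_1\theta/2\pi .$$

Here $\bar N_1$ is the expected number of vertices of the convex hull of $V$ independent standard Gaussian points in the plane. This is $O(\sqrt{\log V})$ by Rényi and Sulanke (1963).

**(iii)** Project $x/\sigma$ on a plane containing $w$ and $v$. The projection has density

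$$\frac1{2\pi}\,e^{-(\|z\|^2+\|\mu'\|^2)/2}\cosh\langle\mu',z\rangle$$

for some $\mu'$ with $\|\mu'\|\le\tau$. Use $1\le\cosh\langle\mu',z\rangle\le e^{\|\mu'\|\|z\|}$ and integrate over the radius. The angular density then lies between $e^{-\tau^2/2}/2\pi$ and $(1+\sqrt{2\pi}\,\tau)/2\pi$.

The two classifiers disagree on a double wedge of total angle $2\angle(w,v)$. So their disagreement probability lies between $\kappa\angle(w,v)$ and $\Lambda\angle(w,v)$. If $v$ lies on a shortest arc from $w$ to $w_\star=\mu/\|\mu\|$, then $v$ is correct throughout this wedge, up to a null set. Hence $\mathrm{acc}(v)-\mathrm{acc}(w)\ge\kappa\angle(w,v)$, which implies Condition 5.1(b). ∎

### D.2 Proof of Proposition 5.5

**(i)** Under both assignments, the survivors are drawn from the region where the two models agree and carry their common label. The learner's output therefore has the same law in both cases. On the disagreement region, any answer is wrong under at least one assignment. The two expected errors sum to at least $p$.

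**(ii)** We use the following consequence of Blumer et al. (1989). Draw $n$ points from any distribution and label them by a member of a class of VC dimension $d$. The largest error of a consistent member then has expectation at most $\Delta_n$.

Let $f$, $f'$ and $f_\star$ be the generator, the student and the truth, and condition on the generator. For binary labels,

$$\mathbb P_x(f'\ne f_\star)+\mathbb P_x(f'\ne f)=\mathbb P_x(f\ne f_\star)+2\,\mathbb P_x(f'\ne f=f_\star).$$

Suppose $\psi=0$. The reflection that exchanges $w_t$ and $w_\star$ preserves both the prior and the law of the survivors. So the two terms on the left have equal expectations. The last probability is at most the student's error under $Q_{w_t}$, whose expectation is at most $\Delta_n$. This gives the first claim.

Suppose $\psi>0$. The prompt density of $Q_{w_t}$ with respect to $D$ is at least $\psi/\phi$. Hence $\mathbb E\,\mathbb P_x(f'\ne f)\le(\phi/\psi)\Delta_n$. Summing over generations gives the second claim.

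**(iii)** Every wrong parity has error $1/2$, so each of its survivors is correct with probability $\phi/(\phi+\psi)=p_\star$. The student can be the true parity only if all $n$ survivors are correct. The parities that fit the survivors form an affine space with at least $\max(1,2^{d-n})$ elements. The probability of reaching the truth in one generation is therefore at most

$$p_\star^{\,n}\min(1,2^{n-d})\le p_\star^{\,d},$$

where we used $1/2\le p_\star\le1$. A union bound over generations finishes the proof. ∎
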